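\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Sp}{\mathrm{S}}
\newcommand{\one}{\mathbf{1}}
\title{A note on the Price of Finite Sample Validity in Goodness--of--Fit Testing for Random Design Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
\begin{quote}{\footnotesize
We study tests of ``$f=f_0$'' in the model $Y=f(X)+\epsilon$, with a known continuous design on $[0,1]$ and errors that may depend on $X$. The level must hold, at the given sample size $n$, for every conditionally centered error law that obeys a known bound $M$. The power is measured when the conditional variance is at most $\sigma^2\leqslant M^2$. Alternatives lie in the warped approximation class of smoothness $s$ and radius $R$ used by Brutti \cite{Br}, and $f_0$ lies in the same class with halved bounds.

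When $M$ bounds $|\epsilon|$, we find the minimax separation rate for a fixed Type II error, up to constants that do not depend on $n,\sigma,M,R,s$ or the level $\alpha\leqslant1/4$. For fixed $R$, $M$ and $\alpha$, even noiseless alternatives need a separation of order $n^{-2s/(2s+1)}$. For $f_0=0$ and fixed error probabilities, the worst--case price of adapting to $(s,R)$ is a factor of order $\sqrt{\log\log(16+n\sigma^2/M^2)}$ in the squared rate. An explicit test that does not know $\sigma$ attains it.

When $M^2$ bounds only the conditional variance, the answer changes at first order. For fixed parameters with $\sigma>0$ and large $n$, the minimax rate is that of Gaussian noise with standard deviation $\sigma^{3/4}M^{1/4}$.

\medskip\noindent{\em Keywords:} Nonparametric Regression; Goodness--of--fit; Lower Bounds; Separation Rates; Adaptive test; Warped Wavelets; Heteroscedasticity.
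}\end{quote}

\section{Introduction}

Let $\{(X_i,Y_i)\}_{i\in\{1,\ldots,n\}}$ be independent copies of a pair $(X,Y)$ with
\[
Y=f(X)+\epsilon,\qquad \Exp(\epsilon|X)=0,
\]
where $X$ has a known continuous distribution function $G_X$ on $[0,1]$. The law of the error is unknown and may change with $X$. We want to test $\mathsf H_0:f=f_0$, and we measure departures from it in the norm $\|\cdot\|$ of $\mathsf L^2(G_X)$.

Brutti \cite{Br} treats this problem under the condition $|\epsilon|\leqslant M$. He combines the multiple test of Fromont and Laurent \cite{FL} with the warped wavelets of Kerkyacharian and Picard \cite{KP}. Write $\Pi_J$ for the projection on the warped scaling functions of level $J$, and let $\sigma^2$ bound the conditional variance. By his Theorem 2.1 and Lemma 4.3, $f$ is detected once $\|f-f_0\|^2$ exceeds, at one of the levels used, a multiple of
\begin{equation}\label{eq:Br}
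\|f-\Pi_Jf\|^2+\tau\,\frac{\sqrt{2^J\log\log n}}{n}+M^2\,\frac{2^J(\log\log n)^2}{n^2}+\frac{\log\log n}{n},
\end{equation}
where $\tau=\sigma^2+\|f\|_\infty^2+\|f_0\|_\infty^2$. The third term comes from an exponential inequality for U--statistics, and it is later absorbed into the second. The bound $M$ is presented as a technical assumption, and relaxing it is proposed in the closing discussion.

A bound that is safe enough to guarantee the level will often be much larger than the actual noise. We ask how far (\ref{eq:Br}) can be improved when $\sigma\ll M$, if the level has to hold for all the error laws allowed by the model.

For Gaussian noise the rates are classical; see Ingster and Suslina \cite{IS}, and Baraud \cite{Ba} for the non--asymptotic theory. Spokoiny \cite{Sp} found the $\log\log n$ price of adaptation, and Kim \cite{Ki} has recently determined the dependence on the error probabilities over Sobolev ellipsoids. Horowitz and Spokoiny \cite{HS} allow unknown heteroscedasticity, with an asymptotic level and conditions on higher moments. Rohde \cite{Ro} obtains an exact level by assuming symmetric errors. For binary responses, where $f$ determines the error law, see Aronow and Lopatto \cite{AL}.

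The distinction between an assumed bound and the actual variance is well understood for a single mean. Bahadur and Savage \cite{BS} showed that some restriction on the errors is needed. For bounded data, empirical Bernstein and betting intervals have length of order $\sigma/\sqrt n+M/n$ \cite{MP,WR}. Recent work treats unbounded means \cite{HMN,RM} and variance--adaptive estimation in regression \cite{LHJ}. We know of no earlier result that determines the joint role of $\sigma$ and $M$ in a nonparametric separation rate.

To state the problem, consider two null hypotheses. In both, $f=f_0$. The class $\mathcal N_\infty$ contains all the laws with $|\epsilon|\leqslant M$, and $\mathcal N_2$ all those with $\Exp(\epsilon^2|X)\leqslant M^2$. For $q\in\{2,\infty\}$, let $\mathcal T_{\alpha,q}$ be the set of tests, possibly randomized, that reject with probability at most $\alpha$ under every law in $\mathcal N_q$. On the side of the alternative, for $0\leqslant\sigma\leqslant M$, let
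\[
\mathcal P_2(\sigma)=\big\{\|f\|_\infty\leqslant M,\ \Exp(\epsilon^2|X)\leqslant\sigma^2\big\},\qquad
\mathcal P_\infty(\sigma)=\mathcal P_2(\sigma)\cap\big\{|\epsilon|\leqslant M\big\}.
\]
The \emph{separation rate} $\rho(\T,\mathcal G,\beta)$ of a test over a class of laws $\mathcal G$ is the infimum of the $\rho>0$ such that $\T$ has power at least $1-\beta$ against every law in $\mathcal G$ with $\|f-f_0\|\geqslant\rho$.

For fixed error probabilities, our findings are the following.
\begin{itemize}
\item The term $M^22^J/n^2$ in (\ref{eq:Br}) is necessary for every test in $\mathcal T_{\alpha,\infty}$, even against noiseless alternatives (up to the trivial cap $M^2$). Its factor $(\log\log n)^2$ can be removed.
\item In the second term, $\tau$ can be replaced by $\sigma^2$, and $\log\log n$ by $\log\log(16+n\sigma^2/M^2)$. The latter is the right order in the worst case over the levels.
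\item The last term can be replaced by $M^2/n$, which is necessary for some rough $f_0$. It disappears when the bias is measured on $f-f_0$.
\item Boundedness is more than a technical assumption. If only variances are bounded then, over a wide range of levels, the threshold at a given level is $\sigma^{3/2}M^{1/2}\,2^{J/2}/n$.
\end{itemize}

Section \ref{sec:test} describes the test. Section \ref{sec:power} gives its power and the lower bounds, Section \ref{sec:rates} the separation rates, and Section \ref{sec:unb} the results for unbounded errors. A short discussion follows, and all the proofs are in Section \ref{sec:proofs}.

\section{A Goodness--of--Fit Test}\label{sec:test}

Throughout, $n\geqslant4$, $\alpha,\beta\in(0,1/4]$ and $\|f_0\|_\infty\leqslant M$. We put
\[
\lambda=\log(1/\alpha),\quad m=\lfloor n/2\rfloor,\quad U_i=G_X(X_i),\quad \xi_i=Y_i-f_0(X_i),\quad \Delta=f-f_0 .
\]
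Fix a Daubechies wavelet system, Haar included, periodized on $[0,1]$ \cite[Section 9.3]{Da}. For $J\geqslant0$, let $\Sp_J$ be the span of the warped scaling functions $\phi_{J,k}(G_X)$, and let $\Pi_J$ be the orthogonal projection on it. All constants may depend on this system. We write $I_{J,k}$ for the dyadic intervals of length $2^{-J}$, and $[z]_t=\max\{-t,\min(z,t)\}$.

Set $e_i=\xi_i/(3M)$. From the first half of the sample compute
\[
Z_{J,k}=\sum_{i\leqslant m}e_i\one\{U_i\in I_{J,k}\},\qquad
W_J=\sum_kZ_{J,k}^2-\sum_{i\leqslant m}e_i^2 .
\]
The set $\widehat{\mathcal J}=\{J\geqslant0:W_J\geqslant1\}$ is almost surely finite, since $W_J=0$ when no two points share an interval. If it is empty we accept $\mathsf H_0$. Otherwise let $\widehat J$ be its largest element, and for $J\in\widehat{\mathcal J}$ define
\[
d_J=1+\min\{J,\widehat J-J\},\qquad
\lambda_J=\lambda+\log\{2d_J(d_J+1)\},
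\]
\[
\theta_J(u)=\big[\,8\lambda_JZ_{J,k}/W_J\,\big]_{1/2}\quad\text{for }u\in I_{J,k}.
\]
The test $\T_\alpha$ rejects if, for some $J\in\widehat{\mathcal J}$,
\begin{equation}\label{eq:test}
E_J=\prod_{i=m+1}^{2m}\big\{1+\theta_J(U_i)e_i\big\}\geqslant \mathrm e^{\lambda_J}.
\end{equation}
Under $\mathcal N_\infty$, and given the first half of the sample, each $E_J$ is nonnegative with mean one. Also $\sum_J\mathrm e^{-\lambda_J}\leqslant\alpha$, because each value of $d_J$ occurs at most twice. By Markov's inequality, $\T_\alpha\in\mathcal T_{\alpha,\infty}$. No simulation is needed, and $\sigma$ is not used.

Products like (\ref{eq:test}) are the usual tool for betting on a bounded mean \cite{WR}. Learning a direction on one half of the data and testing it on the other is also standard \cite{KR}. The additional idea here is to count the levels downwards from the random level $\widehat J$, which is what lowers the price of adaptation.

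\subsection{Power of the Test}\label{sec:power}

Let $N=n\sigma^2/M^2$, and define
\begin{gather*}
\V_J=\frac{\sigma^2}{n}\Big(\sqrt{2^J\lambda}+\lambda\Big)+\frac{M^2\lambda}{n^2}\min\{2^J\lambda,\ 2^J+n\},\\
\ell_J=\log\big(2+\min\{J,\ (2\log_2N-J)_+\}\big),
\end{gather*}
with $\ell_J=\log2$ if $\sigma=0$. For fixed $\alpha$, $\V_J$ is of order $\sigma^22^{J/2}/n+M^22^J/n^2$.

\begin{teo}\label{teo:power}
There is a constant $C=C(\beta)$ such that, for every $\sigma\in[0,M]$, the test $\T_\alpha$ has power at least $1-\beta$ against each law in $\mathcal P_\infty(\sigma)$ with
\begin{equation}\label{eq:power}
\|\Delta\|^2>C\inf_{J\geqslant0}\Big\{\|\Delta-\Pi_J\Delta\|^2+\V_J+\frac{\sigma^2}{n}\sqrt{2^J\ell_J}\Big\}.
\end{equation}
For each given $J$, a single--level version of the test belongs to $\mathcal T_{\alpha,\infty}$ and has this power when $\|\Delta\|^2>C\{\|\Delta-\Pi_J\Delta\|^2+\V_J\}$.
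\end{teo}

The next theorem gives the corresponding lower bounds. We say that a test \emph{misses} a law if its power against that law is less than $3/4$.

\begin{teo}\label{teo:lower}
There is a constant $c>0$ with the following properties. Let $\|f_0\|_\infty\leqslant M/2$ and $\T\in\mathcal T_{\alpha,\infty}$.
\begin{enumerate}
\item[(i)] Let $0<\sigma\leqslant M$, let $\mathcal J$ be a nonempty finite set of levels, and let
\[
0<r_J^2\leqslant c\,\sigma^2\min\Big\{1,\ \frac{\sqrt{2^J(\lambda+\log|\mathcal J|)}+\lambda}{n}\Big\},\qquad J\in\mathcal J .
\]
Then, for some $J\in\mathcal J$, $\T$ misses a law in $\mathcal P_\infty(\sigma)$ with $\Delta\in\Sp_J$ and $\|\Delta\|^2=r_J^2$.
\item[(ii)] Let $J\geqslant0$ and
\[
0<r^2\leqslant c\,M^2\min\Big\{1,\ \frac{\lambda}{n^2}\min\{2^J\lambda,\ 2^J+n\}\Big\}.
\]
Then $\T$ misses a noiseless law, that is, a law in $\mathcal P_\infty(0)$, with $\Delta\in\Sp_J$ and $\|\Delta\|^2=r^2$.
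\end{enumerate}
\end{teo}

In (\ref{eq:power}) the bias is that of $f-f_0$, whereas \cite{Br} asks no smoothness of $f_0$. That generality costs one more term.

\begin{prop}\label{prop:rough}
For every $f_0$ with $\|f_0\|_\infty\leqslant M$, there is a test in $\mathcal T_{\alpha,\infty}$, not depending on $\sigma$, with power at least $1-\beta$ against each law in $\mathcal P_\infty(\sigma)$ such that
\[
\|\Delta\|^2>C(\alpha,\beta)\inf_{J\geqslant0}\Big\{\|f-\Pi_Jf\|^2+\frac{\sigma^2}{n}\sqrt{2^J\ell_J}+\frac{M^22^J}{n^2}+\frac{M^2}{n}\Big\}.
\]
The statement becomes false if the last term is dropped.
\end{prop}

\subsection{Uniform Separation Rates}\label{sec:rates}

For $s,R>0$, the approximation class of \cite{Br} is
\[
\mathcal A^s(R,M)=\big\{w:\ \|w\|_\infty\leqslant M,\ \|w-\Pi_Jw\|\leqslant R2^{-Js}\text{ for all }J\geqslant0\big\}.
\]
Let $\mathcal G_q(s,R,\sigma)$ be the set of laws in $\mathcal P_q(\sigma)$ with $f\in\mathcal A^s(R,M)$. Its minimax rate is
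\[
\rho_q(s,R,\sigma)=\inf_{\T\in\mathcal T_{\alpha,q}}\rho\big(\T,\mathcal G_q(s,R,\sigma),\beta\big).
\]

\begin{cor}\label{cor:rates}
The following hold with constants that depend only on $\beta$ and on the wavelet system.
\begin{enumerate}
\item[(i)] If $f_0\in\mathcal A^s(R/2,M/2)$, then
\[
\rho_\infty^2(s,R,\sigma)\asymp\min\Big\{M^2,\ \inf_{J\geqslant0}\big(R^22^{-2Js}+\V_J\big)\Big\}.
\]
\item[(ii)] If $f_0=0$, then
\[
\inf_{\T\in\mathcal T_{\alpha,\infty}}\ \sup_{s,R>0}\ \frac{\rho^2\big(\T,\mathcal G_\infty(s,R,\sigma),\beta\big)}{\rho^2_\infty(s,R,\sigma)}
\asymp\sqrt{1+\frac{\log\log(16+n\sigma^2/M^2)}{\log(1/\alpha)}},
\]
and $\T_\alpha$ attains this order for all $\sigma\in[0,M]$ at once.
\end{enumerate}
\end{cor}

\noindent\textbf{Remark.}
\begin{itemize}
\item For fixed $\alpha$, balancing the terms in (i) shows that $\rho_\infty$ is of the order of the smaller of $M$ and
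\begin{equation}\label{eq:explicit}
R^{\frac1{4s+1}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{4s+1}}+R^{\frac1{2s+1}}\Big(\frac Mn\Big)^{\frac{2s}{2s+1}}+\frac{\sigma}{\sqrt n}+\frac Mn .
\end{equation}
The last two terms form the empirical Bernstein bound for a mean, and the first two are its nonparametric counterpart.
\item Take $R=M=1$. The rate stops improving when $\sigma$ falls below $n^{-s/(2s+1)}$. From there on, $\T_\alpha$ attains $n^{-2s/(2s+1)}$ with no logarithmic loss, because $\ell_J$ is bounded at the relevant level.
\item The last display of Corollary 2.2 in \cite{Br} is printed with the exponent $2s/(2s+1)$, although its proof gives $2s/(4s+1)$. By (\ref{eq:explicit}), the printed exponent cannot be attained for fixed $\sigma>0$, and it is the exact exponent for $\sigma=0$.
\end{itemize}

\subsection{Unbounded Errors}\label{sec:unb}

For fixed $\sigma>0$ and large $n$, the first term of (\ref{eq:explicit}) dominates, so a conservative bound on the range eventually costs nothing in the rate. A conservative bound on the variance has a lasting cost.

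\begin{teo}\label{teo:var}
Let $0<\sigma\leqslant M$, $\kappa=M/\sigma$ and $\|f_0\|_\infty\leqslant M/2$. Let $J$ satisfy $\kappa^6\leqslant2^J\leqslant n^2\kappa^{-8}$, and put
\[
\V_J^{\star}=\sigma^{3/2}M^{1/2}\,\frac{2^{J/2}}{n}.
\]
There are constants $c>0$ and $C=C(\alpha,\beta)$ such that:
\begin{enumerate}
\item[(i)] for $0<r^2\leqslant c\V_J^\star$, every test in $\mathcal T_{\alpha,2}$ misses a law in $\mathcal P_2(\sigma)$ with $\Delta\in\Sp_J$ and $\|\Delta\|^2=r^2$;
\item[(ii)] some test in $\mathcal T_{\alpha,2}$, depending on $\sigma$, $J$ and $\beta$, has power at least $1-\beta$ against each law in $\mathcal P_2(\sigma)$ with $\|\Delta\|^2>C\{\|\Delta-\Pi_J\Delta\|^2+\V_J^\star\}$.
\end{enumerate}
\end{teo}

\begin{cor}\label{cor:var}
Fix $s,R>0$, $0<\sigma\leqslant M$ and $f_0\in\mathcal A^s(R/2,M/2)$. For all $n\geqslant n_0(s,R,\sigma,M)$,
\[
\rho_2(s,R,\sigma)\asymp R^{\frac1{4s+1}}\Big(\frac{\sigma^{3/2}M^{1/2}}{n}\Big)^{\frac{2s}{4s+1}},
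\]
with constants that depend only on $\alpha$, $\beta$ and the wavelet system.
\end{cor}

\noindent\textbf{Remark.} The exponents arise as follows. The test multiplies clipped residuals by unclipped ones, and the null variance of this statistic is governed by the inner product of two variance functions. The data can certify that the first has $\mathsf L^2$--norm $O(\sigma^2)$. For the second they certify only an $\mathsf L^1$--norm $O(\sigma^2)$, which together with the bound $M^2$ gives an $\mathsf L^2$--norm $O(\sigma M)$. The product is $\sigma^3M$, in place of the Gaussian $\sigma^4$. Part (i) shows that no test avoids this loss.

\section{Discussion}

Our lower bounds concern tests whose level holds over the whole null class. They do not all apply to a test calibrated with knowledge of the true error law. Theorems \ref{teo:lower}(ii) and \ref{teo:var}(i) use errors that depend on $X$, as the model of \cite{Br} allows, and they use skewed errors. Independence or symmetry may therefore lead to other rates.

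On the proposal in \cite{Br} to relax the uniform bound, the results give two answers. The bound cannot simply be dropped: letting $M\to\infty$ in Lemma \ref{lem:BS} below recovers the obstruction of Bahadur and Savage. It can be weakened to a bound on the variance, and then overstating the standard deviation by a fixed factor $\kappa$ multiplies the required sample size, for small separations, by a factor of order $\sqrt\kappa$.

We have not determined the dependence on $\beta$. For unbounded errors, we have not treated adaptation to $\sigma$ and $s$, or levels outside the range of Theorem \ref{teo:var}.

\section{Proofs for Section \ref{sec:test}}\label{sec:proofs}

Since $U=G_X(X)$ is uniform and determines $X$ almost surely, we may assume that $X=U$. Let $P_J$ be the projection on the functions that are constant on each $I_{J,k}$. We need two facts about the basis. The first lets histograms serve for every smoothness, an idea that goes back to Ingster's chi--square tests \cite{In}.

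\begin{lem}\label{lem:basis}
There are integers $j_0,j_1\geqslant0$ and a number $w\in(0,1]$ such that, for all $J\geqslant0$:
\begin{enumerate}
\item[(a)] if $\|\Delta-\Pi_J\Delta\|\leqslant\|\Delta\|/4$, then $\|P_{J+j_1}\Delta\|^2\geqslant\|\Delta\|^2/2$;
\item[(b)] with $K=K_J=\max\{1,2^{J-j_0}\}$, there are functions $\chi_{J,k}\in\Sp_J$, $0\leqslant k<K$, supported in $[k/K,(k+1)/K]$, with $|\chi_{J,k}|\leqslant1$ and $\|\chi_{J,k}\|^2=w^2/K$. Functions from different levels are orthogonal.
\end{enumerate}
\end{lem}

\noindent\textsc{Proof.} Let the scaling function $\phi$ and the wavelet $\psi$ be supported in $[0,L]$, with $L$ an integer. Then $\phi-P_j\phi$ is supported there too, so at most $L$ of its integer translates overlap. By the Cauchy--Schwarz inequality,
\[
\|g-P_{J+j}g\|^2\leqslant L\|\phi-P_j\phi\|^2_{\mathsf L^2(\mathbb R)}\|g\|^2\qquad\text{for }g\in\Sp_J .
\]
Choose $j=j_1$ so that the factor in front of $\|g\|^2$ is at most $1/16$. With $g=\Pi_J\Delta$ we obtain $\|\Delta-P_{J+j_1}\Delta\|\leqslant\|\Delta-P_{J+j_1}g\|\leqslant\|\Delta\|/2$, and (a) follows.

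For (b), choose $j_0$ with $2^{j_0-1}\geqslant L$. Take $\chi_{0,0}=w$. For $J\geqslant1$, take $wK^{-1/2}$ times the periodized wavelet of level $J-1$ and position $k2^{j_0-1}$. This function lies in $\Sp_J\ominus\Sp_{J-1}$ and is bounded by $wL\|\psi\|_\infty2^{j_0/2}$, which is at most one for small $w$. \hfill$\Box$

\subsection{Proof of Theorem \ref{teo:power}}

Let $J^\circ$ be a level at which the bracket in (\ref{eq:power}) is less than $\|\Delta\|^2/C$, with $C\geqslant16$. Put $J=J^\circ+j_1$ and $D=2^J$. Write $\delta=\Delta/(3M)$ and $\bar\sigma=\sigma/(3M)$. Then $|e_i|\leqslant1$, $\Exp(e|U)=\delta(U)$ and $\Exp(e^2|U)\leqslant\bar\sigma^2+\delta^2(U)$. Define
\[
\mu_k=m\int_{I_{J,k}}\delta,\qquad v_k=m\,\Exp\big(e^2\one\{U\in I_{J,k}\}\big),\qquad
\Lambda=\sum_k\mu_k^2,\qquad A=\frac{m\bar\sigma^2}{\sqrt D}.
\]
By Lemma \ref{lem:basis}(a), $\Lambda\leqslant m^2\|\delta\|^2/D\leqslant2\Lambda$. Since $|\delta|\leqslant1$, the Cauchy--Schwarz inequality gives
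\begin{equation}\label{eq:v}
\sum_kv_k^2\leqslant2A^2+4\Lambda,\qquad
\max_k\max\{v_k,|\mu_k|\}\leqslant\bar v:=\frac A{\sqrt D}+B,
\end{equation}
where $B=\min\{m/D,\sqrt{2\Lambda}\}$. We set $Q=A^2+(1+\bar v)\Lambda$.

\subsubsection*{$\bullet$\quad Control of $Q$}

Let
\[
\ell=\log\big(2+\min\{J,(\log_2A)_+\}\big),\qquad \ell'=\log\big(2+\min\{J,(\log_2\Lambda)_+\}\big).
\]
As $A\leqslant N2^{-J^\circ/2}$, $\ell$ is at most a constant times $\ell_{J^\circ}$. Multiplying (\ref{eq:power}) by $m^2/(M^2D)$ we therefore get
\begin{equation}\label{eq:scaled}
\Lambda\geqslant\Gamma\Big\{A\sqrt{\lambda+\ell}+\frac{A\lambda}{\sqrt D}+\lambda\min\Big(\lambda,1+\frac mD\Big)\Big\},
\end{equation}
where $\Gamma\geqslant4$ can be made as large as we wish by increasing $C$. Note that $\lambda\geqslant1$, so $\Lambda\geqslant\Gamma\max(1,A)$. We claim that, uniformly in all the other quantities,
\begin{equation}\label{eq:small}
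(\lambda+\ell')\,Q/\Lambda^2\longrightarrow0\qquad\text{as }\Gamma\to\infty .
\end{equation}

By (\ref{eq:scaled}), each of $\lambda A^2/\Lambda^2$, $\lambda/\Lambda$ and $\lambda A/(\Lambda\sqrt D)$ is at most $1/\Gamma$. If $\lambda\leqslant1+m/D$, then $\lambda\leqslant\sqrt{\Lambda/\Gamma}$ and $\lambda B\leqslant\Lambda\sqrt{2/\Gamma}$. Otherwise $\lambda B\leqslant\lambda m/D\leqslant\Lambda/\Gamma$. This settles the terms with $\lambda$.

For the terms with $\ell'$, put $z=\Lambda/\max(1,A)\geqslant\Gamma$. Then $\ell'\leqslant\ell+\log(1+\log_2z)$, so
\[
\ell'A^2/\Lambda^2\leqslant\Gamma^{-2}+z^{-2}\log(1+\log_2z)\to0 .
\]
Since $\ell'\leqslant\log(2+J)\leqslant D$, also $\ell'A/(\Lambda\sqrt D)\leqslant\sqrt{\ell'}A/\Lambda\to0$. Finally,
\[
\ell'(1+B)/\Lambda\leqslant(1+\sqrt{2\Lambda})\log(2+\log_2\Lambda)/\Lambda\to0 .
\]
This proves (\ref{eq:small}). In particular we may assume $Q\leqslant\Lambda^2$.

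\subsubsection*{$\bullet$\quad Control of $\widehat J$}

The statistic $W_J$ is the sum of $e_ie_j$ over the ordered pairs $i\neq j$ that share an interval. The variance formula for U--statistics and (\ref{eq:v}) give
\begin{equation}\label{eq:W}
\Exp W_J=(1-1/m)\Lambda,\qquad \Var W_J\leqslant4\sum_kv_k\mu_k^2+2\sum_kv_k^2\leqslant8Q .
\end{equation}
At level $J+i$, the analogues of $\sum\mu_k^2$, $\sum v_k^2$ and $\max v_k$ are at most $2^{1-i}\Lambda$, $2^{-i}(2A^2+4\Lambda)$ and $\bar v$. Hence
\[
\Prob(W_{J+i}\geqslant1)\leqslant\Exp W_{J+i}^2\leqslant2^{-i}(4\Lambda^2+8Q)\leqslant12\cdot2^{-i}\Lambda^2 .
\]
Summing over $i$, with probability at least $1-\beta/2$ no element of $\widehat{\mathcal J}$ exceeds $J+\log_2(48\Lambda^2/\beta)$. On this event, if $J\in\widehat{\mathcal J}$, then for a constant $C_\beta$
\begin{equation}\label{eq:lam}
1\leqslant\lambda_J\leqslant\bar\lambda:=\lambda+C_\beta\,\ell' .
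\end{equation}

\subsubsection*{$\bullet$\quad Conclusion}

Write $Z_k=Z_{J,k}$ and $H=\sum_kZ_k^2(v_k+|\mu_k|)$. From $\Exp Z_k^2\leqslant v_k+\mu_k^2$ and (\ref{eq:v}),
\[
\Exp H\leqslant\tfrac32\sum_kv_k^2+\tfrac12\Lambda+2\bar v\Lambda\leqslant7Q .
\]
The variable $\sum_kZ_k\mu_k$ has mean $\Lambda$ and variance at most $\sum_kv_k\mu_k^2\leqslant Q$. Let $\eta=\bar\lambda Q/\Lambda^2$, which is as small as we wish by (\ref{eq:small}). By (\ref{eq:W}) and the inequalities of Chebyshev and Markov, outside an event of probability at most $144\eta+7\sqrt\eta$ we have
\[
\Lambda/4\leqslant W_J\leqslant2\Lambda,\qquad \sum_kZ_k\mu_k\geqslant3\Lambda/4,\qquad H\leqslant\sqrt\eta\,\Lambda^2/\bar\lambda .
\]
In particular $J\in\widehat{\mathcal J}$. Condition on a first half of the sample for which these bounds and (\ref{eq:lam}) hold. Then $t=8\lambda_J/W_J$ satisfies
\[
t\sum_kZ_k\mu_k\geqslant3\lambda_J,\qquad t^2H\leqslant1024\sqrt\eta\,\lambda_J .
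\]
Since $\log(1+z)\geqslant z-z^2$ for $|z|\leqslant1/2$,
\[
\log E_J\geqslant\Xi:=\sum_{i=m+1}^{2m}\big\{\theta_J(U_i)e_i-\theta_J^2(U_i)e_i^2\big\}.
\]
We have $|[z]_{1/2}|\leqslant|z|$ and $|[z]_{1/2}-z|\leqslant z^2/2$. So, for small $\eta$, the conditional moments satisfy
\[
\Exp\,\Xi\geqslant t\sum_kZ_k\mu_k-t^2H\geqslant2\lambda_J,\qquad \Var\Xi\leqslant\tfrac94t^2H\leqslant2304\sqrt\eta\,\lambda_J .
\]
Thus $\Xi<\lambda_J$ has conditional probability at most $2304\sqrt\eta$. The Type II error is at most $\beta/2+144\eta+2311\sqrt\eta$, which is below $\beta$ for $C$ large.

The single--level test uses (\ref{eq:test}) only at level $J=J^\circ+j_1$, with $\lambda_J=\lambda$, and accepts if $W_J<1$. The same proof applies with $\ell$ and $\ell'$ replaced by zero, and $\widehat J$ plays no role. \hfill$\Box$

\subsection{Proof of Theorem \ref{teo:lower}}

We specify a law by giving the law of $\xi=Y-f_0(U)$ conditionally on $U$. If a mixture of alternatives has likelihood ratio $\mathcal L$ with respect to the sample from one null law, its average power is at most $(\alpha\,\Exp_0\mathcal L^2)^{1/2}$, by the Cauchy--Schwarz inequality. Below, the $\eta_k$ are independent uniform signs.

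\subsubsection*{$\bullet$\quad The variance term}

This part follows the arguments of Ingster and of Spokoiny \cite{IS,Sp}, with two--point responses as in \cite{AL}. Under the null let $\xi=\pm\sigma/2$ with equal probabilities. Under the alternative let $\xi=\pm\sigma/2$ with conditional mean
\[
\Delta=(r_J/w)\sum_k\eta_k\chi_{J,k}.
\]
Then $\|\Delta\|^2=r_J^2$. For small $c$ we have $\|\Delta\|_\infty\leqslant\sigma/2$, so the law exists and belongs to $\mathcal P_\infty(\sigma)$.

The likelihood ratios of two such alternatives have cross moment $(1+4\langle\Delta,\Delta'\rangle/\sigma^2)^n$. This equals one for different levels. Within level $J$, put $z=nr_J^2/\sigma^2$. The average of the cross moment over the signs is at most
\[
\cosh(4z/K_J)^{K_J}\leqslant\exp\big(\min\{8z^2/K_J,\,4z\}\big)\leqslant\exp\{(\lambda+\log|\mathcal J|)/8\}
\]
for small $c$. Drawing $J$ uniformly from $\mathcal J$, we find $\Exp_0\mathcal L^2\leqslant1+\alpha^{-1/8}$. The average power is at most $(\alpha+\alpha^{7/8})^{1/2}<3/4$, which proves (i).

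\subsubsection*{$\bullet$\quad The range term when $K_J<n$}

We use a conditional form of the device of Bahadur and Savage \cite{BS}.

\begin{lem}\label{lem:BS}
If $\|\Delta\|_\infty\leqslant M$ and $\int|\Delta|<M\lambda/(8n)$, every test in $\mathcal T_{\alpha,\infty}$ misses the noiseless law $\xi=\Delta(U)$.
\end{lem}

\noindent\textsc{Proof.} Let $\xi=\Delta(U)$ with probability $M/(M+|\Delta(U)|)$, and $\xi=-M\sgn\Delta(U)$ otherwise. This law is in $\mathcal N_\infty$. Given the design, it produces the noiseless sample with probability at least $\exp\{-\sum_i|\Delta(U_i)|/M\}$. By Markov's inequality, this exceeds $\mathrm e^{-\lambda/2}=\sqrt\alpha$ with probability at least $3/4$. If the power were at least $3/4$, the level would exceed $\sqrt\alpha/2\geqslant\alpha$. \hfill$\Box$

\medskip
Let $K=K_J$, $h=\min(1,\lambda/n)$ and $k_0=\max(1,\lfloor Kh\rfloor)$. Take
\[
\Delta=a\sum_{k<k_0}\chi_{J,k},\qquad 0<a\leqslant\tfrac M9\min(1,Kh).
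\]
Then $\int|\Delta|\leqslant ak_0/K\leqslant Mh/9$, so the lemma applies. As $a$ varies, $\|\Delta\|^2=a^2w^2k_0/K$ takes every positive value up to $w^2M^2\min(Kh^2,h)/162$. Since $2^J\leqslant2^{j_0}K$ and $K<n$, this covers the range in (ii).

\subsubsection*{$\bullet$\quad The range term when $K_J\geqslant n$}

Now let $h=\min(1,K\lambda/n^2)$ and $k_0=\lfloor Kh\rfloor\geqslant1$. Take the noiseless laws with
\[
\Delta=a\sum_{k<k_0}\eta_k\chi_{J,k},\qquad0<a\leqslant M/2 .
\]
The function $|\Delta|$ does not depend on the signs. Under the null let $\xi=\pm|\Delta(U)|$ with equal probabilities. If $p_k\leqslant1/K$ is the measure of $\{\chi_{J,k}\neq0\}$ and $\eta'$ is an independent copy of $\eta$, then
\[
\Exp_0\mathcal L^2=\Exp\Big(1+\sum_{k<k_0}p_k\eta_k\eta_k'\Big)^n\leqslant\exp\Big(\frac{n^2k_0}{2K^2}\Big)\leqslant\mathrm e^{\lambda/2}.
\]
The average power is at most $\alpha^{1/4}<3/4$. Here $\|\Delta\|^2$ takes every positive value up to $w^2M^2h/8$. Since $2^J+n\leqslant(2^{j_0}+1)K$, this completes the proof of (ii). \hfill$\Box$

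\subsection{Proof of Proposition \ref{prop:rough}}

Let $g_J=f_0-\Pi_Jf_0$, so that $\|g_J\|$ decreases to zero. Consider the integers $i$ with $4^i\geqslant64M^2/(n\alpha)$ for which some $\|g_J\|$ lies in $(2^i,2^{i+1}]$, and let $g^{(i)}$ be the last such $g_J$. Reject if $\T_{\alpha/2}$ rejects, or if for one of these $i$
\[
-\frac1n\sum_{j=1}^n\xi_j\,g^{(i)}(U_j)>\|g^{(i)}\|^2/4 .
\]
By Chebyshev's inequality the level is at most $\alpha/2+\sum_i16M^2/(n4^i)\leqslant\alpha$.

Let $C_1$ be the constant of Theorem \ref{teo:power} and $\gamma=1/(4\sqrt{C_1})$. Let $J$ be a level that witnesses the hypothesis. For $C(\alpha,\beta)$ large, $\|f-\Pi_Jf\|\leqslant\gamma\|\Delta\|/4$. If $\|g_J\|\leqslant\gamma\|\Delta\|$, then $C_1\|\Delta-\Pi_J\Delta\|^2\leqslant\|\Delta\|^2/4$, and Theorem \ref{teo:power} applies.

Otherwise, let $i$ be such that $\|g_J\|\in(2^i,2^{i+1}]$. As $\|\Delta\|^2>C(\alpha,\beta)M^2/n$, this $i$ is among those retained. The function $g=g^{(i)}$ is orthogonal to $\Sp_J$, and it satisfies $\|g\|\geqslant\gamma\|\Delta\|/2$ and $\langle f_0,g\rangle=\|g\|^2$. Its statistic has mean at least $\|g\|^2-\|f-\Pi_Jf\|\,\|g\|\geqslant\|g\|^2/2$ and variance at most $9M^2\|g\|^2/n$. Chebyshev's inequality gives the power.

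For the last claim take $f=0$, $\sigma=0$ and $f_0=M\one_{[0,1/(9n)]}$. By Lemma \ref{lem:BS} every test misses this law. Yet $\|\Delta\|^2=M^2/(9n)$, while the first three terms add up to $M^2/n^2$ at $J=0$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:rates}}

\subsubsection*{$\bullet$\quad Separation rates}

On the class we have $\|\Delta\|\leqslant2M$ and $\|\Delta-\Pi_J\Delta\|\leqslant2R2^{-Js}$. So the single--level tests give the upper bound in (i).

For the lower bound, call the right hand side $r_0^2$. Let $J$ be the first level with $R^22^{-2Js}\leqslant r_0^2/2$, so that $\V_J\geqslant r_0^2/2$. If $\Delta\in\Sp_J$ and $\|\Delta\|\leqslant r_0/3$, then $\|\Delta-\Pi_j\Delta\|\leqslant(R/2)2^{-js}$ for all $j$. The alternatives of Theorem \ref{teo:lower} of that size therefore belong to the class.

If the second term of $\V_J$ is at least $r_0^2/4$, apply part (ii) of that theorem. If not, the first term is at least $r_0^2/4$ and the second is below $M^2/4$. The latter forces $2^J\lambda<n^2/4$ and $\lambda<n/2$. Then part (i) with $\mathcal J=\{J\}$ gives the bound.

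\subsubsection*{$\bullet$\quad Price of adaptation}

Put $\ell^\star=\log\log(16+N)$. Every $\ell_J$ is at most a constant times $\ell^\star$, and $\sigma^2\sqrt{2^J\ell_J}/n\leqslant\V_J\sqrt{\ell_J/\lambda}$. So Theorem \ref{teo:power} and (i) give the upper bound in (ii).

The ratio in (ii) is at least one. For the lower bound we may thus assume that $\ell^\star/\lambda$, and hence $N$, exceeds a large constant. Let $\mathcal J=\{J:\sqrt N\leqslant2^J\leqslant N\}$. Then $\log|\mathcal J|\geqslant\ell^\star/2$. Since $N\leqslant n$ and $\lambda\leqslant\ell^\star$, on $\mathcal J$ we also have
\[
2^J\ell^\star\leqslant n^2,\qquad \V_J\leqslant3\sigma^2\sqrt{2^J\lambda}/n .
\]
By Theorem \ref{teo:lower}(i), any test misses, for some $J\in\mathcal J$, a law with $f\in\Sp_J$ and $\|f\|^2=c\sigma^2\sqrt{2^J\ell^\star/2}/n$. Choose $s$ so large that $4^{-s}\|f\|^2\leqslant\V_J$, and put $R=\|f\|2^{(J-1)s}$. Then $f\in\mathcal A^s(R,M)$, and by (i) $\rho_\infty^2(s,R,\sigma)$ is at most a constant times $\V_J$. The ratio is therefore at least a constant times $\sqrt{\ell^\star/\lambda}$. \hfill$\Box$

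\subsection{Proof of Theorem \ref{teo:var}(i)}

We build two mixtures that nearly agree on any two observations from one cell. Matching low moments in this way is a familiar method in distribution testing \cite{Va}. Under our null, a fraction $\kappa^{-2}$ of the cells carries a spurious signal, which is cancelled by rarer and larger errors. Under our alternative, errors of that larger size occur just as often overall, but they are spread over all the cells.

\subsubsection*{$\bullet$\quad The two priors}

Let $K=K_J$, $p=4r^2/(w\sigma)^2$ and $t=\sigma/(2\sqrt p)$. Then $p\leqslant c_1\sqrt{\kappa K}/n$, where $c_1$ is small with $c$. Write $\delta_z$ for the point mass at $z$, and consider the signed measures
\begin{align*}
\nu'&=\tfrac{a_1}2(\delta_t-\delta_{-t})+\tfrac{a_2}2(\delta_t+\delta_{-t}-2\delta_0),\\
\nu''&=\tfrac{a_3}2(\delta_{\kappa t}-\delta_{-\kappa t})+\tfrac{a_4}2(\delta_{\kappa t}+\delta_{-\kappa t}-2\delta_0),
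\end{align*}
and $\nu=\nu'+\nu''$. Let $\eta,\eta'$ be uniform signs and let $\zeta$ be Bernoulli with mean $\kappa^{-2}$, all independent. The coefficients are drawn as follows:
\[
\begin{array}{l|cccc}
 & a_1&a_2&a_3&a_4\\\hline
\text{null}&\kappa\zeta\eta&2+\kappa\zeta-\kappa^{-1}&-\zeta\eta&\zeta\\
\text{alternative}&\eta&2+\eta'\sqrt{1-\kappa^{-2}}&0&\kappa^{-2}
\end{array}
\]
In both rows $|a_1|\leqslant a_2$, $|a_3|\leqslant a_4$ and $p(a_2+a_4)\leqslant4\kappa p\leqslant4c_1\leqslant1$, where we used $K\leqslant n^2\kappa^{-8}$. So $F=\delta_0+p\nu$ is a probability law. Its mean is $pt(a_1+\kappa a_3)$ and its second moment is $\sigma^2(a_2+\kappa^2a_4)/4$. In the first row the mean is zero and the second moment is at most $M^2$. In the second row the mean is $pt\eta$ and the second moment is at most $\sigma^2$.

Draw independent copies $F_k$ of $F$, one for each cell $[k/K,(k+1)/K)$. When $U$ falls in cell $k$, draw $\omega\sim F_k$. Set $\xi=\omega\sgn\chi_{J,k}(U)$ with probability $|\chi_{J,k}(U)|$, and $\xi=0$ otherwise. The first row always gives a law in $\mathcal N_2$. The second gives a law in $\mathcal P_2(\sigma)$ with $\Delta=pt\sum_k\eta_k\chi_{J,k}$, for which $\|\Delta\|^2=r^2$ and $\|\Delta\|_\infty\leqslant\sigma/2$.

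\subsubsection*{$\bullet$\quad Distance between the mixtures}

It is enough to compare the two laws of $(U_i,\omega_i)_{i\leqslant n}$. Let $|\cdot|_1$ be the total mass norm of a signed measure, and put $\epsilon_j=|\Exp_0\nu^{\otimes j}-\Exp_1\nu^{\otimes j}|_1$, where $\Exp_0$ and $\Exp_1$ refer to the two rows.

Given the design, the cells are independent, and a cell with $n_k$ points has law $\Exp(\delta_0+p\nu)^{\otimes n_k}$. Expand this product and use $\Exp\binom{n_k}j\leqslant(n/K)^j/j!$. The $|\cdot|_1$--distance between the mixtures is then at most
\begin{equation}\label{eq:TV}
K\sum_{j\geqslant1}\frac{\gamma^j}{j!}\,\epsilon_j,\qquad \gamma=\frac{np}K\leqslant c_1\sqrt{\kappa/K}.
\end{equation}
Note that $|\nu'|_1=2a_2$ and $|\nu''|_1=2a_4$. We bound the $\epsilon_j$ in turn.
\begin{itemize}
\item In both rows $\Exp(a_1,a_2,a_3,a_4)=(0,2,0,\kappa^{-2})$. Hence $\epsilon_1=0$.
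\item In both rows $\Exp a_1^2=1$, $\Exp a_1a_2=0$ and $\Exp a_2^2=5-\kappa^{-2}$. So the terms $\nu'\otimes\nu'$ cancel. As $a_2\leqslant3\kappa$ and $a_4\leqslant1$,
\[
\epsilon_2\leqslant(\Exp_0+\Exp_1)(8a_2a_4+4a_4^2)\leqslant56/\kappa .
\]
\item In both rows $|\nu|_1\leqslant8\kappa$ and $\Exp|\nu|_1^2\leqslant8\,\Exp(a_2^2+a_4^2)\leqslant48$. Hence $\epsilon_j\leqslant96(8\kappa)^{j-2}$ for $j\geqslant3$.
\end{itemize}
Since $K\geqslant2^{-j_0}\kappa^6$, we have $8\kappa\gamma\leqslant1$ for small $c_1$. Then (\ref{eq:TV}) is at most an absolute constant times
\[
K\gamma^2(\kappa^{-1}+\kappa\gamma)\leqslant c_1^2+c_1^3\kappa^{5/2}K^{-1/2}\leqslant c_1^2+2^{j_0/2}c_1^3 .
\]
For small $c$, the average power is therefore at most $\alpha+1/4<3/4$. \hfill$\Box$

\subsection{Proof of Theorem \ref{teo:var}(ii)}

Rescale so that $M=1$. Put $D=2^{J+j_1}$, $P=P_{J+j_1}$ and $d=\sqrt D/m$. In this proof $C'$ denotes a constant that depends only on $\alpha$, $\beta$ and the basis, and that may change from line to line. The condition on $J$ gives
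\begin{equation}\label{eq:range}
1/m\leqslant\sigma^3d,\qquad d\leqslant C'\sigma^4 .
\end{equation}
For real functions $g,h$, write $b_g(u)=\Exp\{g(\xi)|U=u\}$ and
\[
W(g,h)=\frac D{m^2}\sum_{i=1}^m\sum_{j=m+1}^{2m}g(\xi_i)h(\xi_j)\sum_k\one\{U_i,U_j\in I_{J+j_1,k}\}.
\]
This two--sample U--statistic has mean $\langle Pb_g,Pb_h\rangle$, and Hoeffding's decomposition gives
\begin{equation}\label{eq:var2}
\Var W(g,h)\leqslant d^2\|Pb_{g^2}\|\,\|Pb_{h^2}\|+\frac1m\int\big\{(Pb_g)^2b_{h^2}+(Pb_h)^2b_{g^2}\big\}.
\end{equation}
From now on $\iota(z)=z$ and $g(z)=[z]_t$, with $t=\sigma/\sqrt d$. The test rejects if $W(\iota,\iota)>d\sqrt{2/\alpha}$, or if all three of the following events occur:
\begin{gather*}
\Omega_1=\Big\{\sum_{j=m+1}^{2m}\xi_j^2\leqslant\Gamma_1m\sigma^2\Big\},\qquad
\Omega_2=\big\{W(g^2,g^2)\leqslant\Gamma_1\sigma^4\big\},\\
\Omega_3=\big\{W(g,\iota)>\Gamma_2\sigma^{3/2}d\big\}.
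\end{gather*}
We choose first $\Gamma_1\geqslant1$, then $\Gamma_2$, and last the constant $C$ of the theorem.

\subsubsection*{$\bullet$\quad Control of the power}

By Lemma \ref{lem:basis}(a), $\|P\Delta\|^2\geqslant\|\Delta\|^2/2$. Also $b_{\iota^2}\leqslant\sigma^2+\Delta^2\leqslant5$. So $W(\iota,\iota)$ has mean $\|P\Delta\|^2$ and variance at most $25d^2+10d\|P\Delta\|^2$. The first criterion thus has power $1-\beta$ unless $\|\Delta\|^2\leqslant C'd$.

In the remaining case, (\ref{eq:range}) gives $\|b_{\iota^2}\|\leqslant\sigma^2+2\|\Delta\|\leqslant C'\sigma^2$. Hence $\Exp\xi^2\leqslant C'\sigma^2$ and $\Exp W(g^2,g^2)\leqslant C'\sigma^4$. By Markov's inequality we can fix $\Gamma_1$ so that $\Prob(\Omega_1\cap\Omega_2)\geqslant1-\beta/2$.

Since $|g(z)-z|\leqslant z^2/t$, we have $\|b_g-\Delta\|\leqslant C'\sigma\sqrt d$, which is at most $\|P\Delta\|/2$ for $C$ large. Then (\ref{eq:range}) and (\ref{eq:var2}) give
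\[
\Exp W(g,\iota)\geqslant\tfrac12\|P\Delta\|^2,\qquad \Var W(g,\iota)\leqslant C'\sigma^4d^2+17\sigma^3d\,\|P\Delta\|^2 .
\]
By hypothesis $\|P\Delta\|^2/(\sigma^{3/2}d)$ is large with $C$, and $\sigma\leqslant1$. So for any fixed $\Gamma_2$ we can choose $C$ such that $\Prob(\Omega_3)\geqslant1-\beta/2$.

\subsubsection*{$\bullet$\quad Control of the level}

Fix a law in $\mathcal N_2$, so that $b_\iota=0$ and $b_{\iota^2}\leqslant1$. Then $\Exp W(\iota,\iota)^2\leqslant d^2$, and the first criterion rejects with probability at most $\alpha/2$. It remains to show that $\Prob(\Omega_1\cap\Omega_2\cap\Omega_3)\leqslant\alpha/2$. We may assume that both $\Omega_1$ and $\Omega_2$ have probability greater than $\alpha/2$.

Put $y=\Gamma_1m\sigma^2$, and note that $y\geqslant t^2$. From $\mathrm e^{-z}\leqslant1-\min(z,1)/2$ for $z\geqslant0$,
\[
\frac\alpha2<\Prob(\Omega_1)\leqslant\mathrm e\,\big(\Exp\,\mathrm e^{-\xi^2/y}\big)^m\leqslant\exp\Big\{1-\frac m{2y}\Exp\min(\xi^2,y)\Big\}.
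\]
Therefore $\Exp\min(\xi^2,y)\leqslant C'\sigma^2$. Let $h(z)=z\one\{z^2\leqslant y\}$. Since $b_\iota=0$ and $b_{\iota^2}\leqslant1$, the conditional Cauchy--Schwarz inequality and Markov's inequality give
\begin{equation}\label{eq:b}
\begin{gathered}
\|b_g\|^2\leqslant\Prob(|\xi|>t)\leqslant C'd,\qquad \|b_h\|^2\leqslant\Prob(\xi^2>y)\leqslant C'/m,\\
\|b_{h^2}\|^2\leqslant\Exp h^2(\xi)\leqslant C'\sigma^2 .
\end{gathered}
\end{equation}

Next let $v=\|Pb_{g^2}\|$. We have $b_{g^4}\leqslant t^2b_{g^2}$ and $\|Pb_{g^2}\|_\infty\leqslant\sqrt D\,v$. By (\ref{eq:var2}), $W(g^2,g^2)$ has mean $v^2$ and variance at most $\sigma^4v^2+2\sigma^2v^3$. If $v^2\geqslant2\Gamma_1\sigma^4$, Chebyshev's inequality gives
\[
\alpha/2<\Prob(\Omega_2)\leqslant4\sigma^4/v^2+8\sigma^2/v .
\]
So $v\leqslant C'\sigma^2$ in every case.

On $\Omega_1$ we have $W(g,\iota)=W(g,h)$. By (\ref{eq:var2}), (\ref{eq:b}) and (\ref{eq:range}),
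\begin{align*}
\Exp W(g,h)^2&\leqslant\|b_g\|^2\|b_h\|^2+d^2v\,\|b_{h^2}\|+\frac{\|b_g\|^2+\|b_h\|^2}m\\
&\leqslant C'\Big(\sigma^3d^2+\frac dm\Big)\leqslant C'\sigma^3d^2 .
\end{align*}
Hence $\Prob(\Omega_1\cap\Omega_3)\leqslant C'/\Gamma_2^2$, where $C'$ does not depend on $\Gamma_2$. This is at most $\alpha/2$ for $\Gamma_2$ large. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:var}}

Let $J$ be the first level with $R^22^{-2Js}\leqslant\V_J^\star$. As $n\to\infty$, $2^J$ grows like $n^{2/(4s+1)}$, so it eventually lies in the range of Theorem \ref{teo:var}. For such $n$, $\V_J^\star$ is within a factor $\sqrt2$ of the square of the stated rate. Part (ii) of the theorem gives the upper bound.

For $j<J$ we have $R^22^{-2js}>\V_J^\star/\sqrt2$. So the alternatives of part (i) with $r^2=\min(c,1/6)\V_J^\star$ have $f\in\mathcal A^s(R,M)$, and this gives the lower bound. \hfill$\Box$

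\begin{thebibliography}{99}
\bibitem{AL} P.~M. Aronow and P. Lopatto. Adaptive confidence sets for binary regression without design smoothness. arXiv:2608.01309, 2026.
\bibitem{BS} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122, 1956.
\bibitem{Ba} Y. Baraud. Non--asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606, 2002.
\bibitem{Br} P. Brutti. A note on an adaptive goodness--of--fit test with finite sample validity for random design regression models. arXiv:1502.05457, 2015.
\bibitem{Da} I. Daubechies. \emph{Ten Lectures on Wavelets}. SIAM, 1992.
\bibitem{FL} M. Fromont and B. Laurent. Adaptive goodness--of--fit tests in a density model. \emph{Ann. Statist.}, 34:680--720, 2006.
\bibitem{HMN} I. Hammouda, S. Minsker and M. Ndaoud. Sub--Gaussian confidence intervals for heavy--tailed data: characterizing the limits of inference. arXiv:2610.15799, 2026.
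\bibitem{HS} J.~L. Horowitz and V.~G. Spokoiny. An adaptive, rate--optimal test of a parametric mean--regression model against a nonparametric alternative. \emph{Econometrica}, 69:599--631, 2001.
\bibitem{In} Yu.~I. Ingster. Adaptive chi--square tests. \emph{J. Math. Sci.}, 99:1110--1119, 2000.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness--of--Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{KP} G. Kerkyacharian and D. Picard. Regression in random design and warped wavelets. \emph{Bernoulli}, 10:1053--1105, 2004.
\bibitem{Ki} I. Kim. High--confidence minimax testing with prescribed errors. arXiv:2606.31593, 2026.
\bibitem{KR} I. Kim and A. Ramdas. Dimension--agnostic inference using cross U--statistics. \emph{Bernoulli}, 30:683--711, 2024.
\bibitem{LHJ} Y. Li, H. Han and K.-S. Jun. Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903, 2026.
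\bibitem{MP} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In \emph{Proc. COLT}, 2009.
\bibitem{RM} A. Ramdas and D. Martinez-Taboada. Gaussian--efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
\bibitem{Ro} A. Rohde. Adaptive goodness--of--fit tests based on signed ranks. \emph{Ann. Statist.}, 36:1346--1374, 2008.
\bibitem{Sp} V.~G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, 24:2477--2498, 1996.
\bibitem{Va} P. Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 40:1927--1968, 2011.
\bibitem{WR} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. Ser. B}, 86:1--27, 2024.
\end{thebibliography}
\end{document}
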